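\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\def\w{{\bf w}}\def\u{{\bf u}}\def\g{{\bf g}}\def\e{{\bf e}}
\def\EB{{\mathbb E}}\def\RB{{\mathbb R}}\def\OM{{\mathcal O}}
\newcommand{\rms}[1]{|#1|_\circ}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The Optimal Trade-off between Parameter Updates and Gradient Computations for SGD-based Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Enlarging the batch size by stage reduces the number of parameter updates of stochastic gradient descent~(SGD). For smooth losses whose average is $\alpha$-weakly quasi-convex and satisfies the $\mu$-PL condition, Zhao, Xie and Li reach error $\epsilon$ with $\OM(\kappa\alpha^{-2}\log(\Delta/\epsilon))$ updates and $\OM(V/\alpha^2)$ gradient computations. Here $\kappa$ is the condition number, $\Delta$ is the initial error, $\sigma^2$ is the gradient variance and $V=\sigma^2/(\mu\epsilon)$. We improve both bounds and determine, up to absolute constants, all pairs of complexities that can be achieved together. With a feasible budget of $N$ gradients, the optimal number of updates is
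\[
\min\Big\{\kappa,\frac{\sqrt\kappa}{\alpha}\Big\}\log\frac\Delta\epsilon+\kappa\log_+\min\Big\{\frac\Delta\epsilon,\frac{V}{\alpha^2N}\Big\}.
\]
For small $\epsilon$, the smallest feasible budget has order $V$, with no dependence on $\alpha$. The upper bound is attained by \underline{t}wo-phase \underline{e}nlargement of \underline{b}atch \underline{s}ize~(TEBS). The lower bound holds for all randomized first-order methods with arbitrary batches, once $\kappa$, $1/\alpha$ and $\Delta/\epsilon$ exceed an absolute constant. In particular, the fewest updates and the fewest gradient computations cannot in general be attained by the same method.
\end{abstract}

\section{Introduction}
We study the empirical risk minimization problem
\begin{equation}\label{eq:erm}
\min_{\w\in\RB^d}F(\w)=\frac1n\sum_{i=1}^nf(\w;\xi_i),
\end{equation}
in which $f(\w;\xi_i)$ is the loss of the parameter $\w$ on the training instance $\xi_i$. A mini-batch method for~\eqref{eq:erm} has two costs. Its \emph{computation complexity} counts the gradients it computes. Its \emph{iteration complexity} counts its parameter updates, and hence the rounds of communication in distributed training.

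Building on the analysis of stagewise SGD by \citet{yuan}, \citet{zhao} proposed stagewise enlargement of batch size~(SEBS). They assume smooth losses, bounded variance, $\alpha$-weak quasi-convexity (also called quasar-convexity) and the Polyak--\L ojasiewicz~(PL) condition. In the notation of the abstract, their main theorem gives iteration complexity $\OM(\kappa\alpha^{-2}\log(\Delta/\epsilon))$ and, ignoring the rounding of batch sizes, computation complexity $\OM(V/\alpha^2)$.

One line of work reduces the number of updates by momentum. With exact gradients, $\sqrt\kappa/\alpha$ iterations suffice up to logarithmic factors. This is achieved either by a line search \citep{hinder} or by the continuized method of \citet{even}, as shown by \citet{wang}. Stochastic methods for weakly quasi-convex problems are studied by \citet{jin} and \citet{fu}, and \citet{gbaguidi} analyze the continuized method with noisy zeroth-order mini-batches. The noise terms in these results grow as $\alpha$ decreases. \citet{hermant} points out that strong quasar-convexity need not give an improvement over the rate of gradient descent under PL.

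Another line of work reduces computation by recursive variance reduction \citep{nguyen,fang}. Under PL alone, $\OM((V+\kappa\sqrt V)\log(\Delta/\epsilon))$ gradients suffice for $V\ge1$ \citep{li}, and \citet{fatkhullin} use restarts with growing batches. These bounds are free of $\alpha$, but the number of updates is not accelerated.

There are also lower bounds for each condition separately. For deterministic methods, \citet{hinder} treat weak quasi-convexity, and \citet{yue} prove $\Omega(\kappa\log(1/\epsilon))$ under PL. \citet{masiha} prove that $\Omega(\kappa V)$ gradients are needed under PL when the individual losses need not be smooth. \citet{peng} prove lower bounds for nonconvex and PL finite sums with smooth individual losses. These results bound a single cost, and they do not settle the class in which both conditions hold with prescribed constants. They leave open whether the benefits of momentum and of variance reduction can be obtained together.

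This paper answers that question. Our contributions are as follows:
\begin{itemize}
\item We propose TEBS, which runs momentum stages and then variance-reduced stages, with a switching point set by the gradient budget. For small $\epsilon$, it removes the factor $\alpha^{-2}$ from the computation complexity of SEBS. In the same run, it lowers the coefficient of $\log(\Delta/\epsilon)$ in the iteration complexity from $\kappa/\alpha^2$ to $\min\{\kappa,\sqrt\kappa/\alpha\}$.
\item We prove that TEBS is optimal at every budget, among all randomized first-order methods. To our knowledge, this is the first characterization of the achievable pairs of complexities for this class.
\item We identify $V/\alpha^2$ as a threshold. Below it, each halving of the budget forces one more stage to use order $\kappa$ updates. A constant-factor cut in computation can therefore increase the number of updates by a power of $\kappa$.
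\end{itemize}
The two inner solvers of TEBS adapt known techniques. The new results are the trade-off obtained by switching between them and the matching lower bound. All proofs are in the appendix.

\section{Preliminaries}
We write $\|\cdot\|$ for the Euclidean norm, $x^{(j)}$ for the $j$-th entry of $x$, and $[n]=\{1,\dots,n\}$. Logarithms have base $2$, and $\log_+x=\log\max\{x,1\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A mini-batch $\mathcal B$ is sampled uniformly with replacement, and $\nabla f_{\mathcal B}$ is its average gradient. We let $\w^*$ be the optimum and put $\delta(\w)=F(\w)-F(\w^*)$.

We use the assumptions of \citet{zhao}.
\begin{assumption}\label{a:var}
$\EB_{i\sim[n]}\|\nabla f(\w;\xi_i)-\nabla F(\w)\|^2\le\sigma^2$ for all $\w$.
\end{assumption}
\begin{assumption}\label{a:smooth}
Each loss is $L$-smooth, that is, its gradient is $L$-Lipschitz.
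\end{assumption}
\begin{assumption}\label{a:wqc}
$\ip{\nabla F(\w)}{\w-\w^*}\ge\alpha\delta(\w)$ for all $\w$, where $0<\alpha\le1$.
\end{assumption}
\begin{assumption}\label{a:pl}
$\|\nabla F(\w)\|^2\ge2\mu\delta(\w)$ for all $\w$, and the optimum is unique.
\end{assumption}
For a smooth $\mu$-PL function, $\delta(\w)$ is at least $\mu/2$ times the squared distance to the set of optima \citep{karimi}. Hence
\begin{equation}\label{eq:qg}
\delta(\w)\ge\tfrac\mu2\|\w-\w^*\|^2.
\end{equation}
\citet{zhao} also use~\eqref{eq:qg}, so uniqueness is implicit in their analysis.

Let $\mathcal P$ be the class of problems~\eqref{eq:erm}, with arbitrary $d$ and $n$, that satisfy Assumptions~\ref{a:var}--\ref{a:pl} and $\delta({\bf0})\le\Delta$. Throughout, $\Delta\ge2\epsilon$ and
\[
\kappa=\frac L\mu,\qquad\kappa_\alpha=\min\Big\{\kappa,\frac{\sqrt\kappa}\alpha\Big\},\qquad V=\frac{\sigma^2}{\mu\epsilon}.
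\]
Our results are stated in terms of
\begin{align}
N_*&=\kappa_\alpha\log\frac\Delta\epsilon+\min\Big\{\frac V{\alpha^2},\,V+\kappa\sqrt V\Big\},\label{eq:N}\\
M_*(N)&=\kappa_\alpha\log\frac\Delta\epsilon+\kappa\log_+\min\Big\{\frac\Delta\epsilon,\frac V{\alpha^2N}\Big\}.\label{eq:M}
\end{align}

\section{TEBS}
We first compare two ways of halving the error. We then combine them and bound the training error.

\subsection{Relationship between Batch Size and Type of Update}
Algorithm~\ref{alg:a} is accelerated SGD with a random momentum weight. It is a version of the continuized method \citep{even,wang} with deterministic step sizes. The random weight makes the line-search condition of \citet{hinder} hold in expectation; \citet{zhang} use a related identity. A bound of the following form appears for the zeroth-order continuized process in \citet{gbaguidi}.

\begin{algorithm}[t]
\caption{$\textit{aSGD}(\tilde\w,m,b)$}\label{alg:a}
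\begin{algorithmic}
\STATE Set $\w_1=\u_1=\tilde\w$.
\FOR{$t=1,\dots,m$}
\STATE Let $\eta_t=\alpha(t+1)/(2L)$ and $\pi_t=\alpha(t-1)/2$;
\STATE If $t=1$, let $\omega_t=1$; otherwise draw $\omega_t\in[0,1]$ with density $\pi_t\omega^{\pi_t-1}$;
\STATE $\bar\w_t=\u_t+\omega_t(\w_t-\u_t)$;
\STATE Draw $\mathcal B_t$ of size $b$ and let $\g_t=\nabla f_{\mathcal B_t}(\bar\w_t)$;
\STATE $\w_{t+1}=\bar\w_t-\g_t/L$ and $\u_{t+1}=\u_t-\eta_t\g_t$;
\ENDFOR
\STATE Return $\w_{m+1}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One-stage training error for aSGD]\label{lem:a}
The output $\hat\w$ of $\textit{aSGD}(\tilde\w,m,b)$ satisfies
\[
\EB\delta(\hat\w)\le\frac{4\kappa}{\alpha^2m^2}\delta(\tilde\w)+\frac{m\sigma^2}{Lb}.
\]
\end{lemma}

Algorithm~\ref{alg:r} uses the recursive gradient estimator of \citet{nguyen} and \citet{fang}, and its analysis follows theirs.

\begin{algorithm}[t]
\caption{$\textit{rSGD}(\tilde\w,m,b)$}\label{alg:r}
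\begin{algorithmic}
\STATE Set $\w_1=\tilde\w$.
\FOR{$t=1,\dots,m$}
\IF{$b$ divides $t-1$}
\STATE Draw $\mathcal B_t$ of size $b^2$ and let $\g_t=\nabla f_{\mathcal B_t}(\w_t)$;
\ELSE
\STATE Draw $\mathcal B_t$ of size $b$ and let $\g_t=\g_{t-1}+\nabla f_{\mathcal B_t}(\w_t)-\nabla f_{\mathcal B_t}(\w_{t-1})$;
\ENDIF
\STATE $\w_{t+1}=\w_t-\g_t/(2L)$;
\ENDFOR
\STATE Return a uniformly random element of $(\w_1,\dots,\w_m)$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}[One-stage training error for rSGD]\label{lem:r}
$\textit{rSGD}(\tilde\w,m,b)$ computes at most $b^2+3bm$ gradients, and its output $\hat\w$ satisfies
\[
\EB\delta(\hat\w)\le\frac{2\kappa}m\delta(\tilde\w)+\frac{\sigma^2}{2\mu b^2}.
\]
\end{lemma}

Suppose the current error is $\epsilon_s$, and put $V_s=\sigma^2/(\mu\epsilon_s)$. To halve it, aSGD uses $\OM(\sqrt\kappa/\alpha)$ updates and $\OM(\sqrt\kappa/\alpha+V_s/\alpha^2)$ gradients. In contrast, rSGD uses $\OM(\kappa)$ updates and $\OM(\kappa+V_s+\kappa\sqrt{V_s})$ gradients. The number of updates is the same at every stage, while the last stages account for most of the gradients. This suggests reserving rSGD for the last stages.

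\subsection{TEBS Algorithm}
TEBS is given in Algorithm~\ref{alg:t}. The budget $N$ determines the number $J$ of final stages that use rSGD. If $\alpha<\kappa^{-1/2}$, momentum saves no updates and every stage uses rSGD.

\begin{algorithm}[t]
\caption{TEBS with budget $N$}\label{alg:t}
\begin{algorithmic}
\STATE Set $\tilde\w_1={\bf0}$, $S=\lceil\log(\Delta/\epsilon)\rceil$ and $\epsilon_s=2^{1-s}\Delta$.
\STATE If $\alpha<\kappa^{-1/2}$, let $J=S$; otherwise let $J=\min\{S,\lfloor\log_+(V/(\alpha^2N))\rfloor\}$.
\FOR{$s=1,\dots,S$}
\IF{$s\le S-J$}
\STATE $m_s=\lceil4\sqrt\kappa/\alpha\rceil$ and $b_s=\max\{1,\lceil4m_s\sigma^2/(L\epsilon_s)\rceil\}$;
\STATE $\tilde\w_{s+1}=\textit{aSGD}(\tilde\w_s,m_s,b_s)$;
\ELSE
\STATE $m_s=\lceil8\kappa\rceil$ and $b_s=\max\{1,\lceil\sqrt{2\sigma^2/(\mu\epsilon_s)}\,\rceil\}$;
\STATE $\tilde\w_{s+1}=\textit{rSGD}(\tilde\w_s,m_s,b_s)$;
\ENDIF
\ENDFOR
\STATE Return $\tilde\w_{S+1}$.
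\end{algorithmic}
\end{algorithm}

\subsection{Theoretical Analysis about Training Error}
\begin{theorem}\label{thm:upper}
Let $N\ge N_*$. On every problem in $\mathcal P$, TEBS with budget $N$ satisfies $\EB\delta(\tilde\w_{S+1})\le\epsilon$. Its iteration complexity is $\OM(M_*(N))$ and its computation complexity is $\OM(N)$, with absolute constants.
\end{theorem}

The two ends of the trade-off compare with SEBS as follows:
\begin{itemize}
\item Take $N=\kappa_\alpha\log(\Delta/\epsilon)+V/\alpha^2$, which is within the computation bound of SEBS with integer batch sizes. Then TEBS makes $\OM(\kappa_\alpha\log(\Delta/\epsilon))$ updates. This improves on SEBS by the factor $\max\{\alpha^{-2},\sqrt\kappa/\alpha\}$.
\item Take $N=N_*$. Since $N_*\ge V$, TEBS makes $\OM(\kappa_\alpha\log(\Delta/\epsilon)+\kappa\log(1/\alpha))$ updates. If $\sigma>0$ and $\epsilon$ is small, it computes only $\OM(\sigma^2/(\mu\epsilon))$ gradients. This improves on SEBS by the factor $\alpha^{-2}$, and the additional updates do not depend on $\epsilon$.
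\end{itemize}

\section{Optimality of TEBS}
We now show that no method improves on Theorem~\ref{thm:upper}, even if it chooses its own training instances and sees loss values.

\subsection{Lower Bound for Arbitrary Batches}
\begin{definition}
Let $1\le M\le N$ be integers. An $(M,N)$-algorithm is a randomized procedure that makes at most $N$ queries in at most $M$ rounds and then outputs a point. A query is a pair $(\w,i)\in\RB^d\times[n]$, and its answer is $(f(\w;\xi_i),\nabla f(\w;\xi_i))$. The queries of a round may depend on all answers from earlier rounds, on $d$ and $n$, and on the parameters of $\mathcal P$.
\end{definition}
Each update of SEBS or TEBS is one round.

\begin{theorem}\label{thm:lower}
There is an absolute constant $C_0$ with the following property. Let $\kappa$, $1/\alpha$ and $\Delta/\epsilon$ be at least $C_0$, and let $\sigma\ge0$. If an $(M,N)$-algorithm has expected error at most $\epsilon$ on every problem in $\mathcal P$, then
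\[
C_0N\ge N_*\qquad\text{and}\qquad C_0M\ge M_*(C_0N).
\]
\end{theorem}

Theorems~\ref{thm:upper} and~\ref{thm:lower} give the following conclusions:
\begin{itemize}
\item Up to absolute factors in $M$ and $N$, the achievable pairs are exactly those with $N\ge N_*$ and $M\ge M_*(N)$.
\item The two complexities cannot always be optimized together. For example, let $\alpha=\kappa^{-1/4}$, $V=\kappa^2$ and $\Delta/\epsilon=\kappa$. With $\OM(\kappa^{5/2})$ gradients, $\OM(\kappa^{3/4}\log\kappa)$ updates suffice. With $c\kappa^{5/2}$ gradients, for a small constant $c$, every method needs $\Omega(\kappa)$ updates. At the smallest budget, which has order $\kappa^2$, the optimal number of updates is $\Theta(\kappa\log\kappa)$.
\end{itemize}
Theorem~\ref{thm:lower} is a worst-case statement over $d$ and $n$, as is the theorem of \citet{zhao}. It does not cover $\alpha>1/C_0$. In that range, Theorem~\ref{thm:upper} gives $\OM(\sqrt\kappa\log(\Delta/\epsilon))$ updates and $\OM(\sqrt\kappa\log(\Delta/\epsilon)+V)$ gradients, the classical rates for strongly convex problems \citep{ghadimi}.

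\subsection{The Hard Function}
We use the method of chains hidden by a random rotation \citep{woodworth,carmon1,arjevani}, with geometrically decreasing scales as in \citet{yue}. The main new device is to obtain the two structural conditions from different variables. At each scale, a chain $x$ supplies the PL inequality and a second vector $y$ supplies weak quasi-convexity. When either has moved far enough toward the optimum, a gate opens a convex well in both. Until then, the only information about $y$ can be a slope of order $\alpha$, which we hide in rare training instances.

Fix an even $C^\infty$ function $\chi:\RB\to[0,1]$ that is nondecreasing on $[0,\infty)$, equals $0$ on $[0,1/2]$ and equals $1$ on $[3/5,\infty)$. Fix $c_0>0$ and a closed interval $I\subset(1/4,1/2)$ of length $2c_0$ on which $u\frac{d}{du}\chi(2u)\ge c_0$. Define
\[
h(u)=\begin{cases}u^2,&|u|\le\frac12,\\|u|-\frac14,&\frac12\le|u|\le\frac32,\\(|u|-1)^2+1,&|u|\ge\frac32,\end{cases}
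\qquad
W(u)=\begin{cases}3,&|u|\le2,\\3+2(|u|-2)^2,&2\le|u|\le3,\\h(u),&|u|\ge3.\end{cases}
\]
Both functions are even and convex, with Lipschitz derivatives. Moreover, $h(u)\ge u^2/2$, and $W-h$ is nonnegative with compact support. For $x\in\RB^l$ and $\theta\in[0,1]$, put
\[
\rms x=\frac{\|x\|}{\sqrt l},\qquad\ell(\theta,x)=\frac1l\sum_{j=1}^l\big[(1-\theta)h(x^{(j)})+\theta W(x^{(j)})\big].
\]
The function $\ell$ is nondecreasing in $\theta$ and convex in $x$, with minimum $\ell(\theta,0)=3\theta$. Therefore
\begin{equation}\label{eq:ell}
\ip{\nabla_x\ell(\theta,x)}x\ge\ell(\theta,x)-3\theta\ge\max\{0,\tfrac12\rms x^2-3\theta\}.
\end{equation}

The construction has integer parameters $S,r\ge1$, a positive multiple $T$ of $4$, and a real parameter $\beta\in(0,1]$. Its variable is $z=(z_1,\dots,z_S)$, with blocks $z_k=(p_k,q_k)\in\RB^{rT}\times\RB^T$. We use the rescaled variables
\[
x_k=2^kT\sqrt r\,p_k,\qquad y_k=2^k\sqrt T\,q_k,
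\]
and split them into parts $x_{k,i}\in\RB^r$ and $y_{k,i}\in\RB$ for $i\in[T]$. Let $z^0$ be the point at which all entries of all $x_k$ and $y_k$ equal $1$. The \emph{gates} are
\[
\theta_0=0,\qquad\theta_k=\chi(\rms{x_k})\chi(\rms{y_k}),\qquad\theta_{k,0}=\theta_{k-1},\qquad\theta_{k,i}=\chi(\rms{x_{k,i}}).
\]
The hard function is $\Phi=\sum_{k=1}^S4^{-k}(G_k+P_k+Q_k)$, where
\[
G_k=\ell(\theta_k,x_k)+\ell(\theta_k,y_k),\qquad P_k=\frac1T\sum_{i=1}^T\ell(\theta_{k,i-1},x_{k,i}).
\]
There are two choices of $Q_k$. Each comes with a number $\Lambda$ and a vector $v$.

\emph{Type I.} We require $\beta T\ge1$. With $\phi(u)=\max\{|u|-c_0/T,0\}^2$, let
\[
Q_k=\beta\ell(\theta_{k-1},y_{k,1})+\beta^2T\sum_{i=2}^T\phi(y_{k,i}-y_{k,i-1})+\frac1T\sum_{i=1}^T\chi(2y_{k,i}).
\]
Put $\Lambda=T+\beta^2T^2$ and $v=0$. This $Q_k$ adapts the chains of \citet{carmon2} and \citet{hinder}.

\emph{Type II.} Let $Q_k=\beta\ell(0,y_k)$ and $\Lambda=T$. Define $v$ by
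\[
\ip vz=\sum_{k=1}^S4^{-k}\frac\beta T\sum_{i=1}^Ty_{k,i},\qquad\text{so that}\qquad\|v\|^2=\beta^2\sum_{k=1}^S4^{-k}\le\beta^2.
\]

\begin{lemma}\label{lem:shape}
For both types, $\Phi$ is $C\Lambda$-smooth, $\Phi(0)=0$ and $\Phi(z^0)\le C$. For all $z$,
\[
\Phi(z)\ge\tfrac12\|z\|^2,\qquad\|\nabla\Phi(z)\|^2\ge c\Phi(z),\qquad\ip{\nabla\Phi(z)}z\ge c\beta\Phi(z).
\]
\end{lemma}

We use $r>1$ only for type~II with $S=1$. Its purpose is to spread each link of the chain over $r$ instances while keeping each loss smooth. This gives the term $\kappa\sqrt V$, a bounded-variance counterpart of the finite-sum bounds of \citet{peng}, who also hide directions across many instances. If $r=1$, let $Z_1=0$. Otherwise define
\begin{gather*}
\zeta(u)=(u-1)\Big[1-\chi\Big(\frac{u-1}{\sqrt r}\Big)\Big],\qquad\gamma_i=1-\chi(\tfrac56\rms{x_{1,i}}),\qquad\Gamma_i=1-\chi(\|(\gamma_i,\dots,\gamma_T)\|),\\
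Z_\xi=\frac1{4T}\sum_{i=1}^T(1-\theta_{1,i-1})\,\Gamma_i\Big[\zeta(x_{1,i}^{(\xi)})-\frac1r\sum_{\xi'=1}^r\zeta(x_{1,i}^{(\xi')})\Big],\qquad\xi\in[r].
\end{gather*}
The factor $\Gamma_i$ confines the noise to one link, like the smoothed indicator of \citet{arjevani}. Put $\Psi_\xi(z)=\Phi(z)-\ip vz+Z_\xi(z)$.

Let $\tau>0$ be so small that changing a coordinate of $z$ by less than $\tau$ changes the corresponding entry of $x_k$ or $y_k$ by less than $\min\{1/10,c_0/(2T)\}$. For a set $K$ of coordinates, call $z$ \emph{$K$-quiet} if each coordinate outside $K$ differs from that of $z^0$ by less than $\tau$.

\begin{lemma}\label{lem:local}
We have $\sum_\xi Z_\xi=0$ and $|Z_\xi|+\|\nabla Z_\xi\|\le C\sqrt r$, and $Z_\xi$ is $CT\sqrt r$-smooth. Moreover:
\begin{enumerate}
\item[(a)] Let $r=1$ and $H=ST/4$. There are sets $\emptyset=K_0\subset\dots\subset K_H$ such that, for each $j\in[H]$, on the $K_{j-1}$-quiet points $\Phi\ge4^{-S}$ and $\Psi_1$ depends only on the coordinates in $K_j$.
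\item[(b)] Consider type~II with $S=1$, and let $i\le T/4$. Let $K$ consist of the coordinates of $x_{1,1},\dots,x_{1,i-1}$ and at most $r/4$ coordinates of $x_{1,i}$. On the $K$-quiet points, $\Phi\ge1/4$ and $\Psi_\xi$ depends only on the coordinates in $K$ and on $x_{1,i}^{(\xi)}$.
\end{enumerate}
\end{lemma}

\subsection{The Hard Training Set}
Let $d_0$ be the dimension of $z$, and let $U\in\RB^{d\times d_0}$ have orthonormal columns. Write $t=U^\top\w$ and $\w^*=-Uz^0$, and define
\[
F_1(\w)=\Phi(z^0+t)+\|\w\|^2-\sum_{i=1}^{d_0}t_i^2\,\chi\Big(\frac{t_i}{2\tau}\Big).
\]
The second derivative of $u^2\chi(u/(2\tau))$ is bounded independently of $\tau$. So $F_1$ is $\Lambda_1$-smooth for some $\Lambda_1=C\Lambda\ge1$. To deal with queries of large norm, we set
\[
\lambda(\w)=\chi(\|\w\|/R),\qquad F_2(\w)=\Lambda_1\|\w\|^2+\ip vt,\qquad F=(1-\lambda)F_1+\lambda F_2.
\]

\begin{lemma}\label{lem:embed}
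For all sufficiently small $\tau$ and then all sufficiently large $R$, chosen independently of $d$ and $U$, the function $F$ is $C\Lambda$-smooth, $F(\w^*)=0$ and $F({\bf0})\le C$. For all $\w$,
\begin{gather*}
F(\w)\ge\max\{\Phi(z^0+t),\tfrac12\|\w-\w^*\|^2\},\\
\|\nabla F(\w)\|^2\ge cF(\w),\qquad\ip{\nabla F(\w)}{\w-\w^*}\ge c\beta F(\w).
\end{gather*}
Also $F(\w)\ge1$ whenever $\|\w\|\ge R$.
\end{lemma}

Index the training instances by $(\xi,\iota)\in[r]\times[4N]$. For a hidden index $\iota^*\in[4N]$, the losses are
\begin{equation}\label{eq:loss}
f(\w;\xi,\iota)=F(\w)+(1-\lambda(\w))Z_\xi(z^0+t)+\big(4N\cdot{\bf1}[\iota=\iota^*]-1\big)\ip vt.
\end{equation}
Their average is $F$. By Lemmas~\ref{lem:local} and~\ref{lem:embed}, with $R\ge1$, each loss is $C\Lambda\sqrt r$-smooth. Since $Z_1=0$ when $r=1$, the gradient variance is at most $C(r-1+N\|v\|^2)$.

\begin{lemma}\label{lem:hide}
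Suppose that either (a) $r=1$ and $M<ST/4$, or (b) the type is II, $S=1$ and $N\le rT/16$. Let $d$ be sufficiently large, and let $U$ and $\iota^*$ be independent and uniformly random. Then the output $\hat\w$ of any $(M,N)$-algorithm on~\eqref{eq:loss} satisfies $F(\hat\w)\ge4^{-S}$ with probability at least $1/2$.
\end{lemma}

Theorem~\ref{thm:lower} follows by choosing the parameters. Type~I gives the first term of~\eqref{eq:M}, and type~II with $r=1$ gives the second. Type~II with $S=1$, together with a two-point argument, gives the second term of~\eqref{eq:N}.

\section{Conclusion}
We have characterized the trade-off between iteration complexity and computation complexity for smooth, weakly quasi-convex PL problems. TEBS attains it at every budget and improves both bounds of SEBS. Our results concern training error. We have not studied generalization or practical performance, and better trade-offs may be possible when the dimension or the training set is small.

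\appendix

\section{TEBS}

\subsection{Proof of Lemma~\ref{lem:a}}
Condition on $\w_t$ and $\u_t$, and let $\psi(\omega)=\delta(\u_t+\omega(\w_t-\u_t))$. For $t\ge2$, integration by parts gives
\[
\EB[\omega_t\psi'(\omega_t)]=\int_0^1\pi_t\omega^{\pi_t}\psi'(\omega)\,d\omega=\pi_t\big(\psi(1)-\EB\psi(\omega_t)\big).
\]
Hence $\EB\ip{\nabla F(\bar\w_t)}{\bar\w_t-\u_t}=\pi_t\EB[\delta(\w_t)-\delta(\bar\w_t)]$. For $t=1$, both sides are zero. With Assumption~\ref{a:wqc} and $\alpha+\pi_t=L\eta_t$, we obtain
\begin{equation}\label{eq:a1}
\EB\ip{\g_t}{\u_t-\w^*}\ge L\eta_t\EB\delta(\bar\w_t)-\pi_t\EB\delta(\w_t).
\end{equation}
By smoothness,
\[
\EB\delta(\w_{t+1})\le\EB\delta(\bar\w_t)-\frac1L\EB\|\nabla F(\bar\w_t)\|^2+\frac1{2L}\EB\|\g_t\|^2.
\]
Since $\EB\|\nabla F(\bar\w_t)\|^2\ge\EB\|\g_t\|^2-\sigma^2/b$, it follows that
\begin{equation}\label{eq:a2}
\tfrac12\EB\|\g_t\|^2\le L\,\EB[\delta(\bar\w_t)-\delta(\w_{t+1})]+\sigma^2/b.
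\end{equation}
Expand $\frac12\|\u_{t+1}-\w^*\|^2$ and insert~\eqref{eq:a1} and~\eqref{eq:a2}. The terms in $\delta(\bar\w_t)$ cancel, which leaves
\[
\EB\big[L\eta_t^2\delta(\w_{t+1})+\tfrac12\|\u_{t+1}-\w^*\|^2\big]\le\EB\big[\eta_t\pi_t\delta(\w_t)+\tfrac12\|\u_t-\w^*\|^2\big]+\frac{\eta_t^2\sigma^2}b.
\]
We have $\pi_1=0$, and $\eta_t\pi_t=\alpha^2(t^2-1)/(4L)\le L\eta_{t-1}^2$ for $t\ge2$. Summing over $t$ gives
\[
L\eta_m^2\EB\delta(\w_{m+1})\le\tfrac12\|\tilde\w-\w^*\|^2+m\eta_m^2\sigma^2/b.
\]
Divide by $L\eta_m^2$ and apply~\eqref{eq:qg}.\qed

\subsection{Proof of Lemma~\ref{lem:r}}
The number of gradients is at most $b^2\lceil m/b\rceil+2bm\le b^2+3bm$.

Let $\e_t=\g_t-\nabla F(\w_t)$. If $b$ divides $t-1$, then $\EB\|\e_t\|^2\le\sigma^2/b^2$. Otherwise $\e_t-\e_{t-1}$ has conditional mean zero, and its conditional second moment is at most $L^2\|\w_t-\w_{t-1}\|^2/b=\|\g_{t-1}\|^2/(4b)$. Each such increment affects at most $b$ of the errors, so
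\[
\sum_{t=1}^m\EB\|\e_t\|^2\le\frac{m\sigma^2}{b^2}+\frac14\sum_{t=1}^m\EB\|\g_t\|^2.
\]
Smoothness and the identity $2\ip{\nabla F(\w_t)}{\g_t}=\|\nabla F(\w_t)\|^2+\|\g_t\|^2-\|\e_t\|^2$ give
\[
4L\big(\delta(\w_t)-\delta(\w_{t+1})\big)\ge\|\nabla F(\w_t)\|^2-\|\e_t\|^2+\tfrac12\|\g_t\|^2.
\]
Summing, we get $\frac1m\sum_t\EB\|\nabla F(\w_t)\|^2\le4L\delta(\tilde\w)/m+\sigma^2/b^2$. Assumption~\ref{a:pl} completes the proof.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}
Suppose $\EB\delta(\tilde\w_s)\le\epsilon_s$. With the parameters of stage $s$, each of the two terms in Lemma~\ref{lem:a} or Lemma~\ref{lem:r} has expectation at most $\epsilon_s/4$. By induction, $\EB\delta(\tilde\w_{S+1})\le\epsilon_{S+1}\le\epsilon$.

If $\alpha<\kappa^{-1/2}$, the number of updates is $\OM(\kappa S)=\OM(\kappa_\alpha S)$. Otherwise it is $\OM(\kappa_\alpha S+\kappa J)$. Since $S\le2\log(\Delta/\epsilon)$, both bounds are $\OM(M_*(N))$.

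To count gradients, note that $V_s\le2^{s-S}V$ and $\kappa_\alpha S\le2N$. The aSGD stages occur only if $J<S$. In that case $m_s\le5\sqrt\kappa/\alpha=5\kappa_\alpha$ and $2^J\ge V/(2\alpha^2N)$. Their total cost is at most
\[
\sum_{s\le S-J}\Big(m_s+\frac{100V_s}{\alpha^2}\Big)\le5\kappa_\alpha S+\frac{200V}{2^J\alpha^2}=\OM(N).
\]
The rSGD stages occur only if $J\ge1$. By Lemma~\ref{lem:r}, their total cost is $\OM(\kappa J+V+\kappa\sqrt V)$. There are two cases.

If $\alpha<\kappa^{-1/2}$, then $\kappa J=\kappa_\alpha S\le2N$. By~\eqref{eq:N}, either $N\ge V+\kappa\sqrt V$ or $N\ge\kappa+\kappa V$. Both imply $V+\kappa\sqrt V\le2N$.

If $\alpha\ge\kappa^{-1/2}$, then $J\ge1$ forces $N<V/\alpha^2$, and so $N\ge V+\kappa\sqrt V$. Moreover, $J\le2^J\le V/(\alpha^2N)\le\sqrt V$, which gives $\kappa J\le N$.\qed

\section{Optimality of TEBS}

\subsection{Proof of Lemma~\ref{lem:shape}}
All gates vanish at $0$, so $\Phi(0)=0$. At $z^0$ we have $G_k+P_k+Q_k\le13$. Put $\rho_k=\rms{x_k}^2+\rms{y_k}^2$. Then $\rho_k\ge4^k\|z_k\|^2$ and $G_k\ge\rho_k/2$, so $\Phi(z)\ge\|z\|^2/2$.

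\paragraph{Smoothness.}
For $x\in\RB^l$, use the normalized variable $x/\sqrt l$. In this variable the mean of the $h(x^{(j)})$ is $C$-smooth. Also, $\chi(\rms x)$ and the mean of the $(W-h)(x^{(j)})$ are bounded by $C$, $C$-Lipschitz and $C$-smooth. Hence each occurrence of $\ell$, including its gate, is $C$-smooth in the normalized versions of the vectors it involves.

These normalized vectors are linear functions of $z$. Their operator norm is at most $2^k\sqrt T$ in $G_k$ and $Q_k$, and at most $2^kT$ in $P_k$. With its weight in $\Phi$, each such term is therefore $CT$-smooth in $z$. The weighted terms involving $\phi$ are $C\beta^2T^2$-smooth, and those involving $\chi(2y_{k,i})$ are $C$-smooth. Counting $G_k$ as one term, each coordinate occurs in at most seven terms. So $\Phi$ is $C\Lambda$-smooth.

\paragraph{An upper bound on $\Phi$.}
Let $D_k=4^k\ip{\nabla_{z_k}\Phi}{z_k}$. Scaling $z_k$ up does not decrease any gate, and $\Phi$ is nondecreasing in every gate. Thus $D_k$ is at least the derivative of $G_k+P_k+Q_k$ in the direction $z_k$ with the gates held fixed. Every term contributes a nonnegative amount to that derivative. In particular, \eqref{eq:ell} applied to $G_k$ gives
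\begin{equation}\label{eq:D}
D_k\ge\max\{0,\rho_k/2-6\theta_k\}.
\end{equation}
With the gates fixed, all terms other than the $\chi(2y_{k,i})$ are convex. Each is therefore at most its value at $0$ plus its derivative in the direction $z_k$. This gives
\[
G_k+P_k+Q_k\le D_k+6\theta_k+6\theta_{k-1}+\frac1T\sum_{i=1}^T\big(3\theta_{k,i}+\chi(2y_{k,i})\big).
\]
Use $\chi(u)\le\min\{1,4u^2\}$, and move the term $6\theta_{k-1}$ to block $k-1$. We obtain
\[
\Phi\le\sum_k4^{-k}\big(D_k+C\min\{1,\rho_k\}\big).
\]
Call $k$ \emph{regular} if $D_k\ge\rho_k/4$. If $k$ is not regular, then~\eqref{eq:D} gives $D_k<\rho_k/4<6\theta_k$, so $\theta_k>0$ and $D_k<6$. Let $j$ be the first index with $\theta_j>0$. Then
\begin{equation}\label{eq:split}
\Phi\le C\sum_{k\text{ regular}}4^{-k}D_k+C4^{-j}.
\end{equation}
If there is no such $j$, the last term is absent and the estimates for block $j$ below are not needed. Otherwise $\theta_{j-1}=0$, $\rms{x_j}>1/2$ and $\rms{y_j}>1/2$.

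\paragraph{The PL inequality.}
For a regular block with $z_k\ne0$, the Cauchy--Schwarz inequality gives
\[
\|\nabla_{z_k}\Phi\|^2\ge\frac{16^{-k}D_k^2}{\|z_k\|^2}\ge\frac{4^{-k}D_k^2}{\rho_k}\ge\frac{4^{-k}D_k}4.
\]
So the sum in~\eqref{eq:split} is at most $4\|\nabla\Phi\|^2$.

Let $i$ be the first index with $\rms{x_{j,i}}>1/2$. Then $\theta_{j,i-1}=0$. Scaling up only the corresponding part $p_{j,i}$ of $p_j$ decreases no term of $\Phi$. By~\eqref{eq:ell} for the $i$-th term of $P_j$,
\[
\ip{\nabla_{p_{j,i}}\Phi}{p_{j,i}}\ge\frac{4^{-j}\rms{x_{j,i}}^2}{2T},\qquad\text{while}\qquad\|p_{j,i}\|=\frac{2^{-j}\rms{x_{j,i}}}T.
\]
Hence $\|\nabla\Phi\|\ge2^{-j}/4$, and~\eqref{eq:split} gives $\Phi\le C\|\nabla\Phi\|^2$.

\paragraph{Weak quasi-convexity.}
Since $\ip{\nabla\Phi}z=\sum_k4^{-k}D_k$, by~\eqref{eq:split} it suffices to prove $D_j\ge c\beta$. For type~II, \eqref{eq:ell} gives $D_j\ge\beta\rms{y_j}^2/2\ge\beta/8$. For type~I with $|y_{j,1}|\ge1/4$, the first term of $Q_j$ gives $D_j\ge\beta/32$.

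In the remaining case, the sequence $|y_{j,i}|$ starts below $I$ and later exceeds $1/2$. So there are indices $i_0<i_0+l\le T$ such that $|y_{j,i_0}|$ is below $I$, $|y_{j,i_0+l}|$ is above $I$, and the $l-1$ intermediate values lie in $I$. The $l$ increments have total absolute value at least $2c_0$. Their excesses over $c_0/T$ therefore sum to at least $c_0$. By Cauchy--Schwarz, their values of $\phi$ sum to at least $c_0^2/l$. Using $u\phi'(u)\ge\phi(u)$ and the choice of $I$, we get
\[
TD_j\ge\frac{c_0^2(\beta T)^2}l+c_0(l-1)\ge c\beta T.
\]
The last step uses $\beta T\ge1$ if $l=1$. If $l\ge2$, it uses $l-1\ge l/2$ and the inequality of arithmetic and geometric means.\qed

\subsection{Proof of Lemma~\ref{lem:local}}
The identity $\sum_\xi Z_\xi=0$ is immediate, and for the bounds we may assume $r>1$. If summand $i'\ge2$ of $Z_\xi$ is nonzero, then $\rms{x_{1,i'-1}}<3/5$. Thus $\gamma_{i'-1}=1$, and $\Gamma_i=0$ for every $i<i'$. So at most one summand is nonzero at any point. The summands are $C^\infty$, and on a dense open set $Z_\xi$ agrees locally with one of them. It therefore suffices to bound a single summand.

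Use the variables $x_{1,i}/\sqrt r=2Tp_{1,i}$. In these variables, the value, gradient and Hessian of $\theta_{1,i-1}$ are bounded by $C$. The same holds for $\Gamma_i$, because $\chi(\|\cdot\|)$ has bounded gradient and Hessian and the $\gamma_{i'}$ depend on disjoint groups of variables. We also have $|\zeta|\le\sqrt r$, $|\zeta'|\le C$ and $|\zeta''|\le C/\sqrt r$. So the bracket in $Z_\xi$ has value, gradient and Hessian bounded by $C\sqrt r$. Multiplying by $1/(4T)$ and returning to $z$ gives the stated bounds.

For (a) and (b), we use the following fact. If at least three quarters of the entries of $x$ are within $1/10$ of $1$, then $\rms x>3/4$, and so $\chi(\rms x)=\chi(\frac56\rms x)=1$.

(a) Write $j=(k-1)T/4+i$ with $1\le i\le T/4$. Let $K_{j-1}$ consist of the blocks before $k$, together with $x_{k,i'}$ and $y_{k,i'}$ for $i'<i$. Let $K_H$ contain all coordinates. At a $K_{j-1}$-quiet point, $\theta_k=1$, $\theta_{k,i'}=1$ for $i'\ge i$, and all gates of later blocks equal $1$. In particular, $\Phi\ge4^{-k}G_k\ge4^{-S}$.

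Consider a coordinate outside $K_{j-1}$ other than $x_{k,i}$ and $y_{k,i}$. All gates involving it are constant. In $G_{k'}$, in $P_{k'}$ and in the first term of a type~I $Q_{k'}$, it otherwise occurs only through $W$, which is constant near $1$. For type~I, the terms $\phi$ involving it vanish and $\chi(2\,\cdot)=1$. For type~II, its contribution to $4^{-k'}Q_{k'}$ is affine and is cancelled by $-\ip vz$. So $\Psi_1$ does not depend on this coordinate. Since $K_j$ contains $x_{k,i}$ and $y_{k,i}$, (a) follows.

(b) At a $K$-quiet point, $\theta_1=1$, and $\theta_{1,i'}=1$ and $\gamma_{i'}=0$ for all $i'\ge i$. Hence $\Phi\ge1/4$. As in (a), coordinates outside $K$ enter $\Phi-\ip vz$ only through
\[
\frac{1-\theta_{1,i-1}}{4T}\cdot\frac1r\sum_{\xi'=1}^rh(x_{1,i}^{(\xi')}).
\]
This proves (b) if $r=1$. If $r>1$, the summands of $Z_\xi$ after the $i$-th vanish, those before it depend only on $K$, and $\Gamma_i=1$. Since $h-\zeta$ is constant near $1$, the average in the $i$-th summand cancels the displayed dependence. Only the term $\zeta(x_{1,i}^{(\xi)})$ remains.\qed

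\subsection{Proof of Lemma~\ref{lem:embed}}
Let $F_0(\w)=\Phi(z^0+t)+\|\w\|^2-\|t\|^2$. This is the orthogonal sum of a translate of $\Phi$ and a squared norm. By Lemma~\ref{lem:shape}, it satisfies the three displayed inequalities of Lemma~\ref{lem:embed}.

\paragraph{From $F_0$ to $F_1$.}
The difference $F_1-F_0=\sum_it_i^2(1-\chi(t_i/(2\tau)))$ lies in $[0,Cd_0\tau^2]$, and its gradient has norm at most $C\sqrt{d_0}\,\tau$. Let $\delta_0>0$ be half the smallest coordinate of $z^0$, and take $\tau\le\delta_0/2$. If $\|\w-\w^*\|\le\delta_0$, then every $|t_i|\ge2\tau$, so $F_1=F_0$ near $\w$. Outside this ball,
\[
F_0\ge\delta_0^2/2,\qquad\|\nabla F_0\|\ge c\delta_0,\qquad\ip{\nabla F_0}{\w-\w^*}\ge c\beta\delta_0\|\w-\w^*\|.
\]
For small $\tau$, the perturbation changes each of these three quantities by at most half of its value. Since $F_1\ge F_0$, the function $F_1$ satisfies the three inequalities with a smaller absolute constant $c\le1$.

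\paragraph{From $F_1$ to $F$.}
For $\|\w\|<R/2$ we have $F=F_1$. For large $R$, this gives $F(\w^*)=0$ and $F({\bf0})=\Phi(z^0)\le C$.

Now let $\|\w\|\ge R/2$. In the rest of this proof, $\OM(\cdot)$ may depend on $\Phi$, but not on $R$, $d$ or $U$. Since $\frac12\|\w-\w^*\|^2\le F_1\le\frac{\Lambda_1}2\|\w-\w^*\|^2$, for large $R$ we have
\[
1\le\tfrac14\|\w\|^2\le F_1\le F\le F_2\le2\Lambda_1\|\w\|^2,\qquad\ip{\nabla F_1}\w\ge c\beta F_1-\OM(\|\w\|)\ge0.
\]
This proves the lower bounds on $F$. On the shell where $\lambda$ varies, $F_2-F_1$ is at most $C\Lambda_1R^2$ and its gradient has norm at most $C\Lambda_1R$. Also $\|\nabla\lambda\|\le C/R$ and $\|\nabla^2\lambda\|\le C/R^2$. So $F$ is $C\Lambda$-smooth, and
\[
\nabla F=(1-\lambda)\nabla F_1+(2\lambda\Lambda_1+\nu)\w+\lambda Uv,\qquad\nu=\frac{\chi'(\|\w\|/R)(F_2-F_1)}{R\|\w\|}\in[0,C\Lambda_1].
\]
It follows that, for large $R$,
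\[
\ip{\nabla F}{\w-\w^*}\ge(1-\lambda)c\beta F_1+2\lambda\Lambda_1\|\w\|^2-\OM(\|\w\|)\ge c\beta F-\OM(\|\w\|)\ge c\beta F/2.
\]
Since $\ip{\nabla F_1}\w\ge0$, we also have
\[
\|\nabla F-\lambda Uv\|^2\ge c(1-\lambda)^2F_1+4\lambda^2\Lambda_1^2\|\w\|^2.
\]
If $\lambda\ge1/2$, the last term is at least $F/2$. If $\lambda\le1/2$, we use
\[
F\le F_1+2\lambda\Lambda_1\|\w\|^2\le F_1+\|\w\|^2+\lambda^2\Lambda_1^2\|\w\|^2\le5F_1+\lambda^2\Lambda_1^2\|\w\|^2.
\]
In both cases $\|\nabla F-\lambda Uv\|^2\ge cF$. As $\|v\|\le1$ and $F\ge R^2/16$, the PL inequality follows for large $R$.\qed

\subsection{Proof of Lemma~\ref{lem:hide}}
For $\iota\ne\iota^*$, the loss~\eqref{eq:loss} equals
\begin{equation}\label{eq:common}
(1-\lambda)\Big[\Psi_\xi(z^0+t)+\ip v{z^0}+\|\w\|^2-\sum_it_i^2\chi\Big(\frac{t_i}{2\tau}\Big)\Big]+\lambda\Lambda_1\|\w\|^2.
\end{equation}
We run the algorithm against a simulator that keeps a set $K$ of disclosed columns of $U$, initially empty. A \emph{step} is a round in case~(a) and a single query in case~(b). At each step, the simulator enlarges $K$ to a set $K'$. It answers with the value and gradient of the function obtained from~\eqref{eq:common} by setting $t_i=0$ for $i\notin K'$.

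In case~(a), round $j$ uses $K'=K_j$. The final set is $K_j$ for some $j\le M<H$.

In case~(b), the simulator keeps an index $i$, initially $1$. A query on $(\xi,\iota)$ adds the coordinate $x_{1,i}^{(\xi)}$ to $K$. After answering, if more than $r/4$ coordinates of $x_{1,i}$ are disclosed, the simulator discloses the rest and increases $i$ by one. Each increase takes more than $r/4$ queries. So there are fewer than $4N/r\le T/4$ increases, and $i\le T/4$ throughout.

In both cases, Lemma~\ref{lem:local} applies to the set $K$ at the start of each step and at the time of output.

Call a query or output point $\w$ \emph{exceptional} if $\|\w\|<R$ and $|t_i|\ge\tau$ for some $i$ outside the current $K$. The simulated history, including the next point and the choice of columns to disclose, is determined by the random seed and the columns already disclosed. Given these, each undisclosed column is uniform on the unit sphere of a subspace of dimension at least $d-d_0$. By Markov's inequality and a union bound, an exceptional point occurs with probability at most
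\[
\frac{(N+1)d_0R^2}{\tau^2(d-d_0)},
\]
which is at most $1/4$ for large $d$. The simulation is independent of $\iota^*$, so it queries some $(\xi,\iota^*)$ with probability at most $N/(4N)=1/4$.

Suppose neither event occurs. If a query has $\|\w\|\ge R$, then $\lambda=1$ near $\w$, and the simulated answer is correct. Otherwise $z^0+t$ is $K$-quiet. This is an open condition, so by Lemma~\ref{lem:local} the simulated function agrees with~\eqref{eq:common} near $\w$. By induction, the simulated run and the real run with the same seed coincide. The output either has norm at least $R$ or corresponds to a $K$-quiet point. In both cases, Lemmas~\ref{lem:local} and~\ref{lem:embed} give $F(\hat\w)\ge4^{-S}$.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}
By Lemma~\ref{lem:embed}, $F$ is $\mu_0$-PL for an absolute constant $\mu_0$. Put $E=4^{S+1}\epsilon$, and replace each loss $f(\w)$ in~\eqref{eq:loss} by $Ef(\sqrt{\mu/(\mu_0E)}\,\w)$. The new average is $\mu$-PL, has a unique optimum, and has the same weak quasi-convexity constant. Smoothness constants are multiplied by $\mu/\mu_0$, and the variance by $E\mu/\mu_0$. Hence there is an absolute constant $C_1\ge1$ such that the rescaled problem belongs to $\mathcal P$ whenever
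\begin{equation}\label{eq:adm}
C_1\Lambda\sqrt r\le\kappa,\qquad C_1\alpha\le\beta,\qquad C_14^S\le\frac\Delta\epsilon,\qquad C_14^S\big(r-1+N\|v\|^2\big)\le V.
\end{equation}
Under either hypothesis of Lemma~\ref{lem:hide}, the expected error is at least $E4^{-S}/2=2\epsilon$ for some $U$ and $\iota^*$. So whenever~\eqref{eq:adm} holds, both hypotheses must fail. We take $C_0$ large compared with $C_1$. In particular, $C_1\alpha\le1$, and $\kappa_\alpha\ge\sqrt\kappa$ is large.

\paragraph{Step 1: the first term of $M_*$.}
Use type~I with $r=1$. Let $T$ be the largest multiple of $4$ that is at most $\kappa_\alpha/(3C_1^2)$. Let $\beta=\max\{C_1\alpha,1/T\}$ and $S=\lfloor\log_4(\Delta/(C_1\epsilon))\rfloor$. Then
\[
\Lambda\le T+1+C_1^2\alpha^2T^2\le\kappa/C_1,
\]
and $v=0$, so~\eqref{eq:adm} holds. Therefore
\begin{equation}\label{eq:s1}
N\ge M\ge ST/4\ge c\kappa_\alpha\log(\Delta/\epsilon).
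\end{equation}

\paragraph{Step 2: the second term of $M_*$.}
Let $X=\min\{\Delta/\epsilon,V/(\alpha^2N)\}$. If $X<C_0$, then $V/(\alpha^2C_0N)<1$, and the second term of $M_*(C_0N)$ is zero. Otherwise use type~II with $r=1$, $\beta=C_1\alpha$ and $S=\lfloor\log_4(X/C_1^3)\rfloor$. Let $T$ be the largest multiple of $4$ that is at most $\kappa/C_1$. Since $\|v\|\le C_1\alpha$, condition~\eqref{eq:adm} holds, and
\[
M\ge ST/4\ge c\kappa\log X.
\]
Together with~\eqref{eq:s1}, this proves $C_0M\ge M_*(C_0N)$.

\paragraph{Step 3: $N>V/16$.}
This is the standard two-point argument. Suppose $N\le V/16$, and let $\varrho=\sqrt{4\epsilon/\mu}$. On $\RB$, consider the losses
\[
f(w;\iota)=\frac\mu2w^2\mp4N\mu\varrho w\,{\bf1}[\iota=\iota^*],\qquad\iota\in[4N],
\]
with a uniform sign and a uniform $\iota^*$. The error is $\frac\mu2(w\mp\varrho)^2$, the initial error is $2\epsilon$, and the variance is at most $16N\mu\epsilon\le\sigma^2$. So these problems belong to $\mathcal P$. With probability at least $3/4$, the index $\iota^*$ is never queried, and the output is then the same for both signs. The two errors at any point have average at least $\mu\varrho^2/2=2\epsilon$. The expected error is thus at least $3\epsilon/2$, a contradiction.

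\paragraph{Step 4: the second term of $N_*$.}
Let $Y=\min\{V/\alpha^2,V+\kappa\sqrt V\}$. We show that $N\ge cY$.

If $V\le4C_1$, then $Y\le C\min\{\alpha^{-2},\kappa\}\le C\kappa_\alpha$, and~\eqref{eq:s1} suffices. If $\kappa\le4C_1\sqrt V$, then $Y\le CV$, and Step~3 suffices. If $N>V/(8C_1^3\alpha^2)$, the claim is immediate.

In the remaining case, use type~II with $S=1$, $\beta=C_1\alpha$ and $r=\lceil V/(8C_1)\rceil\le V$. Let $T\ge4$ be the largest multiple of $4$ that is at most $\kappa/(C_1\sqrt V)$. Then $C_1T\sqrt r\le\kappa$ and $4C_1(r-1+N\beta^2)\le V$, so~\eqref{eq:adm} holds. Hypothesis~(b) of Lemma~\ref{lem:hide} must fail, which gives
\[
N>rT/16\ge c\kappa\sqrt V.
\]
With Step~3, we obtain $N\ge c(V+\kappa\sqrt V)\ge cY$. Combining this with~\eqref{eq:s1} proves $C_0N\ge N_*$.\qed

\end{document}
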